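# On split variational inclusion problems without consistency: multi-inertial extrapolation and an exact stepsize threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesornprom et al. proved that a multi-inertial proximal method with self-adaptive stepsizes converges weakly for split variational inclusion problems that have a solution. We remove this assumption. First, we consider their method on problems with a least-squares solution at which the gradient term vanishes. For constant stepsize parameters and summable inertia, we determine exactly how much inconsistency it tolerates. Second, for arbitrary maximal monotone operators and sufficiently small inertia, not necessarily summable, we give a self-tuning extension that converges weakly if and only if a least-squares solution exists. It needs neither the operator norm nor a bound on the inconsistency. On every consistent problem, it becomes the original method after finitely many iterations.

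**Keywords:** Split variational inclusion problems, inconsistent problems, multi-inertial extrapolation, self-adaptive stepsize, weak convergence.

**2020 MSC:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $\mathcal F:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator, and $\mathcal G_i:\mathcal H_i\to2^{\mathcal H_i}$, $i=1,2$, are maximal monotone. The split variational inclusion problem (SVIP) asks for a point $u^*$ with $0\in\mathcal G_1u^*$ and $0\in\mathcal G_2\mathcal Fu^*$. We denote its solution set by $\Psi$ and call the problem *consistent* if $\Psi\ne\emptyset$. Resolvents are written $\mathcal J^{\mathcal G}_\alpha=(I+\alpha\mathcal G)^{-1}$.

In 2012, Byrne et al. [6] proved weak convergence of
$$u_{k+1}=\mathcal J_\alpha^{\mathcal G_1}\big(u_k-\lambda\mathcal F^*(I-\mathcal J_\alpha^{\mathcal G_2})\mathcal Fu_k\big),\qquad 0<\lambda<2/\|\mathcal F\|^2,$$
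for consistent problems. For consistent split feasibility problems, López et al. [12] avoided $\|\mathcal F\|$ by using a stepsize of Polyak type [16]; see also Cegielski et al. [7]. Inertial proximal steps go back to Alvarez and Attouch [2]. Multi-step versions were studied by Dong et al. [8], and non-summable two-step inertia by Iyiola and Shehu [10].

Recently, Kesornprom et al. [11] combined these techniques in the method recalled below as Algorithm 3.1. At a residual $r$, its stepsize is
$$\frac{\mu_k\|r\|^2}{\|\mathcal F^*r\|^2+d_k}.\tag{1.1}$$
Their Theorem 3.2 gives weak convergence when $\Psi\neq\emptyset$, $d_k\to0$, and the inertial coefficients are nonnegative and summable.

Consistency is built into (1.1), since the numerator presumes that the residual can be driven to zero. This generally fails for noisy or overdetermined data. Polyak [16] obtained only a neighbourhood guarantee when the optimal value is underestimated, and Orabona and D'Orazio [14] showed that instability and cycles do occur. Existing remedies include restarts with improved lower bounds [9], a denominator regularized by the objective value [15], and decreasing Polyak-like stepsizes [18]. All of them use an objective function, which the SVIP need not have.

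Fix $\alpha>0$ and put
$$\mathcal R=(I-\mathcal J_\alpha^{\mathcal G_2})\mathcal F,\qquad \mathcal B=\mathcal F^*\mathcal R,\qquad \Omega=\{u:0\in\mathcal G_1u+\mathcal Bu\}.$$
We call the points of $\Omega$ *least-squares solutions*. For split feasibility problems they are the minimizers considered by Byrne [5], and $\Omega=\Psi$ whenever $\Psi\ne\emptyset$. If $\Omega\neq\emptyset$, then $\mathcal R$ has a single value $\bar r$ on $\Omega$ (Lemma 2.2). We write
$$\rho=\|\bar r\|,\qquad \bar g=\mathcal F^*\bar r,$$
so that $\rho$ measures the inconsistency.

In this paper, we extend [11, Theorem 3.2] as follows.

1. Suppose that $\Omega\ne\emptyset$ and $\bar g=0$. Take $\mu_k=\mu$, $d_k=d$, a constant resolvent parameter and absolutely summable inertia. The unchanged method converges weakly to a point of $\Omega$ on all such problems with a given value of $\kappa=\rho^2\|\mathcal F\|^2/d$ if and only if
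$$0<\mu\le1\ \text{ and }\ \kappa\le 2/\mu,\qquad\text{or}\qquad 1<\mu<2\ \text{ and }\ \kappa<4-2\mu\tag{1.2}$$
(Theorem 3.7).
2. A forward–backward form of the method handles $\bar g\ne0$ under an explicit stepsize condition. Apart from its boundary, this condition is exact when $\mathcal G_1$ is a normal cone. Both forms admit variable parameters and small non-summable inertia of either sign (Theorem 3.5).
3. Under problem-independent parameter conditions, a self-tuning combination of the two forms converges weakly to a point of $\Omega$ whenever $\Omega\ne\emptyset$, however large $\rho$ is. Otherwise it is unbounded. If $\Psi\ne\emptyset$, all but finitely many of its iterations are those of [11] (Theorem 3.10).

Points of $\Omega$ can also be computed without $\|\mathcal F\|$ by other methods, such as the primal–dual scheme of Alotaibi et al. [1]. Our contribution concerns the stepsize (1.1): we find where it stops working, and we show that it can be kept without assuming consistency.

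## 2. Preliminaries

This section collects the tools for the convergence proofs. The normal cone and the metric projection of a nonempty closed convex set $\mathcal C$ are denoted by $\mathcal N_{\mathcal C}$ and $\mathcal P_{\mathcal C}$.

**Lemma 2.1.** *Let $\mathcal G$ be maximal monotone on a real Hilbert space.*

(i) *$\mathcal J_a^{\mathcal G}$ and $I-\mathcal J_a^{\mathcal G}$ are firmly nonexpansive, and $\operatorname{Fix}\mathcal J_a^{\mathcal G}=\mathcal G^{-1}(0)$.*

(ii) *If $\xi_k\in\mathcal Gv_k$, $v_k\rightharpoonup v$ and $\xi_k\to0$, then $0\in\mathcal Gv$.*

(iii) *If $\mathcal G'$ is maximal monotone and $\operatorname{dom}\mathcal G\cap\operatorname{int}\operatorname{dom}\mathcal G'\neq\emptyset$, then $\mathcal G+\mathcal G'$ is maximal monotone.*

(iv) *If $\operatorname{dom}\mathcal G$ is bounded, then $\mathcal G$ has a zero.*

(v) *$\|y-\mathcal J_a^{\mathcal G}y\|$ is nondecreasing in $a>0$.*

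*Proof.* For (i)–(iv), see [4]. For (v), put $n_a=\|y-\mathcal J_a^{\mathcal G}y\|$. Monotonicity and the Cauchy–Schwarz inequality give $(n_a/a-n_{a'}/a')(n_{a'}-n_a)\ge0$. This excludes $n_a>n_{a'}$ when $a\le a'$. □

By (i), $\mathcal R$ is $\|\mathcal F\|$-Lipschitz and
$$\langle\mathcal F^*(\mathcal Ru-\mathcal Rv),u-v\rangle\ge\|\mathcal Ru-\mathcal Rv\|^2.\tag{2.1}$$
The same holds for any other resolvent parameter. In particular, $\mathcal B$ is monotone and continuous, hence maximal monotone, and $\mathcal G_1+\mathcal B$ is maximal monotone.

**Lemma 2.2.** *We have $\Psi\subseteq\Omega$. If $\Omega\ne\emptyset$, then $\mathcal R$ is constant on $\Omega$, and $\rho=0$ if and only if $\Psi\ne\emptyset$. In that case $\Omega=\Psi$.*

*Proof.* The inclusion holds because $\Psi=\{u:0\in\mathcal G_1u,\ \mathcal Ru=0\}$. For $u,v\in\Omega$, monotonicity of $\mathcal G_1$ gives $\langle\mathcal Bu-\mathcal Bv,u-v\rangle\le0$, so $\mathcal Ru=\mathcal Rv$ by (2.1). Thus $\Psi\neq\emptyset$ implies $\bar r=0$, and $\bar r=0$ implies $\Omega\subseteq\Psi$. □

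The threshold is described by the function
$$\Phi(\kappa)=\begin{cases}4/(4-\kappa),&0\le\kappa\le2,\\ \kappa,&\kappa\ge2.\end{cases}$$
It is continuous and increasing, and direct calculation gives
$$\kappa\le\Phi(\kappa)\le1+\kappa\le\tfrac{25}{16}\Phi(\kappa).\tag{2.2}$$
In the next two lemmas, $\rho\ge0$ and $\delta>0$ are arbitrary numbers, and
$$\chi(t)=\frac\rho2+\sqrt{t^2+\frac{\rho^2}4},\qquad\varphi(t)=\frac{\chi(t)^2}{t^2+\delta}\qquad(t>0).$$
Thus $\chi(t)$ is the positive root of $X^2-\rho X=t^2$.

**Lemma 2.3.** *Let $\kappa=\rho^2/\delta$. Then $\sup\varphi=\Phi(\kappa)$ and $\lim_{t\to\infty}\varphi(t)=1$. If $0<\kappa<2$, the supremum is attained. If $\kappa\ge2$, then $\varphi$ is strictly decreasing.*

*Proof.* The case $\rho=0$ is immediate. If $\rho>0$, then $x=\rho/\chi(t)$ decreases from $1$ to $0$ as $t$ runs through $(0,\infty)$, and
$$1/\varphi(t)=1-x+x^2/\kappa.$$
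This quadratic has its minimum at $x=\kappa/2$, which gives all the assertions. □

The following geometric estimates take the place of an objective function.

**Lemma 2.4.** *Let $r,e,h$ be vectors of a real Hilbert space with $\|r-e\|\le\rho$.*

(i) $4\|r\|^2(\langle e,h\rangle-\|e\|^2)\le(|\langle r,h\rangle|+\rho\|h\|)^2$.

(ii) *If $0<N\le\langle e,h\rangle$ and $t=\max\{N,|\langle r,h\rangle|\}/\|h\|$, then*
$$4\|r\|^2(N-\|e\|^2)\le\chi(t)^2\|h\|^2.$$

*Proof.* (i) We may assume $r,e\neq0$. Let $\hat e=e/\|e\|$, and let $\phi$ be the angle between $r$ and $e$. Then $\|r\|\hat e=(\cos\phi)r+v$, where
$$\|v\|=\|r\|\sin\phi=\operatorname{dist}(r,\mathbb Re)\le\rho.$$
Hence $\|r\|\,|\langle\hat e,h\rangle|\le|\langle r,h\rangle|+\rho\|h\|$. Now use $4(\langle e,h\rangle-\|e\|^2)\le\langle\hat e,h\rangle^2$.

(ii) Let $a$ and $a'$ be the norms of the components of $r$ and $e$ orthogonal to $h$. Then $|a-a'|\le\rho$. Put
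$$p=\frac N{\|h\|},\qquad E=\sqrt{p^2+a'^2},\qquad S=\sqrt{t^2+a^2},\qquad X=\frac{Sp}E.$$
We have $0<p\le t$, $E\le\|e\|$ and $\|r\|\le S$. Since
$$N-\|e\|^2\le p\|h\|-E^2\le \frac{p^2\|h\|^2}{4E^2},$$
it suffices to prove $X\le\chi(t)$. Observe that $ap-ta'\le p(a-a')\le p\rho$, and that $0\le ap+ta'\le SE$ by Cauchy–Schwarz. Therefore
$$X^2-t^2=\frac{(ap-ta')(ap+ta')}{E^2}\le\frac{p\rho S}{E}=\rho X,$$
which gives $X\le\chi(t)$. □

Fix $b\in\mathbb N$ and real coefficients $\theta_{s,k}$. For sequences $\{u_k\}_{k\ge1-b}$ and $\{w_k\}_{k\ge1}$, we use the notation
$$z_k=u_k+\sum_{s=1}^b\theta_{s,k}(u_{k-s+1}-u_{k-s}),\tag{2.3}$$
$$\Delta_k=\|w_k-z_k\|^2+\|u_{k+1}-w_k\|^2,\qquad\vartheta=\sum_{s=1}^bs\limsup_{k\to\infty}|\theta_{s,k}|.$$
The weights $p_k$ in the next proof are a multi-step version of those used by Attouch and Cabot [3].

**Lemma 2.5.** *Let $u^*\in\mathcal H_1$, $\gamma\ge0$ and $16(1+\gamma)\vartheta<\varepsilon\le1$. Put $E_k=\|z_k-u^*\|^2-\|u_{k+1}-u^*\|^2$. Suppose that, for all large $k$,*
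$$E_k\ge\frac\varepsilon2\Delta_k-\frac{2\gamma^2}\varepsilon\|z_k-u_k\|^2-\omega_k,\tag{2.4}$$
*where $\omega_k\ge0$ and $\sum\omega_k<\infty$. Then $\lim\|u_k-u^*\|$ exists and*
$$\sum_k\big(\Delta_k+\|z_k-u_k\|^2+|E_k|\big)<\infty.$$

*Proof.* Choose $\vartheta_s>\limsup_k|\theta_{s,k}|$ so that $\sigma=\sum_ss\vartheta_s$ satisfies $16(1+\gamma)\sigma\le\varepsilon$. Choose $k_0>b$ so that (2.4) and $|\theta_{s,k}|\le\vartheta_s$ hold for $k\ge k_0$. Write
$$v_k=u_{k+1}-u_k,\quad y_k=z_k-u_k,\quad\phi_k=\|u_k-u^*\|^2,\quad\psi_k=\phi_{k+1}-\phi_k.$$
Since $2\Delta_k\ge\|v_k-y_k\|^2$, for $k\ge k_0$ we have
$$a_k:=E_k-\frac\varepsilon4\|v_k-y_k\|^2+\frac{2\gamma^2}\varepsilon\|y_k\|^2+\omega_k\ge0.$$
The Cauchy–Schwarz and Young inequalities give
$$\|y_k\|^2\le\sigma\sum_s\vartheta_s\|v_{k-s}\|^2,\qquad\|v_k-y_k\|^2\ge(1-\sigma)\|v_k\|^2-\sum_s\vartheta_s\|v_{k-s}\|^2.$$
Moreover,
$$\big|2\langle u_k-u^*,v_{k-s}\rangle-\psi_{k-s}\big|=\Big|\|v_{k-s}\|^2+2\sum_{j=1}^{s-1}\langle v_{k-j},v_{k-s}\rangle\Big|\le s\|v_{k-s}\|^2+\sum_{j=1}^{s-1}\|v_{k-j}\|^2.$$
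Insert these estimates into $E_k=-\psi_k+2\langle u_k-u^*,y_k\rangle+\|y_k\|^2$ and use $\sigma\le1/16$. We obtain
$$\psi_k-\sum_s\theta_{s,k}\psi_{k-s}+a_k+\frac{15\varepsilon}{64}\|v_k\|^2\le\sum_s\nu_s\|v_{k-s}\|^2+\omega_k,\tag{2.5}$$
where the constants $\nu_s\ge0$ are independent of $k$ and
$$\sum_s\nu_s\le2\sigma+\Big(1+\frac{2\gamma^2}\varepsilon\Big)\sigma^2+\frac{\varepsilon\sigma}4\le\frac{39\varepsilon}{256}<\frac\varepsilon6.$$

By the contraction principle in $\ell^\infty$, there is a bounded sequence $\{p_k\}_{k\ge k_0}$ with
$$p_k=1+\sum_s\theta_{s,k+s}p_{k+s}.$$
It satisfies $|p_k-1|\le\sigma/(1-\sigma)\le1/15$. For $n\ge k_0-1$, set
$$T_n=\sum_{s=1}^b\sum_{j=n-s+1}^n\theta_{s,j+s}p_{j+s}\psi_j,\qquad A_n=\phi_{n+1}+T_n.$$
Then
$$|T_n|\le\tfrac1{15}\max_{n-b<j\le n}|\psi_j|,\qquad A_k-A_{k-1}=p_k\Big(\psi_k-\sum_s\theta_{s,k}\psi_{k-s}\Big).$$
Multiply (2.5) by $p_k$ and sum. Since $\frac{14}{15}\cdot\frac{15}{64}-\frac{16}{15}\cdot\frac16>\frac1{25}$, there is a constant $M$ such that
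$$A_n+\frac{14}{15}\sum_{k=k_0}^na_k+\frac\varepsilon{25}\sum_{k=k_0}^n\|v_k\|^2\le M\qquad(n\ge k_0).$$
In particular, $\phi_{n+1}\le M+\frac1{15}\max_{j\le n+1}\phi_j$. Hence $\{\phi_n\}$ and $\{A_n\}$ are bounded, and $\sum a_k$, $\sum\|v_k\|^2$ and $\sum\|y_k\|^2$ are finite. The definition of $a_k$ gives $\sum|E_k|<\infty$, and (2.4) then gives $\sum\Delta_k<\infty$.

By (2.5), the positive parts of $A_k-A_{k-1}$ are summable, so $\{A_k\}$ converges. Since $\{u_k\}$ is bounded and $v_k\to0$, we have $\psi_k\to0$ and $T_k\to0$. Thus $\{\phi_k\}$ converges. □

**Lemma 2.6** ([13]). *Let $\Omega\neq\emptyset$. If $\lim\|u_k-u^*\|$ exists for each $u^*\in\Omega$ and all weak sequential cluster points of $\{u_k\}$ lie in $\Omega$, then $\{u_k\}$ converges weakly to a point of $\Omega$.*

## 3. Main results

The following conditions are in force from now on. They do not require the problem to have a solution.

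(C1) $\mathcal F\ne0$ is bounded and linear, and $\mathcal G_1,\mathcal G_2$ are maximal monotone.

(C2) $\alpha_k\ge\alpha>0$, $d_k>0$ and $\sup_kd_k<\infty$.

(C3) $\mu_k\in(0,2)$ and $0<\liminf\mu_k\le\limsup\mu_k<2$.

Put $\mathcal R_k=(I-\mathcal J_{\alpha_k}^{\mathcal G_2})\mathcal F$. For a constant $c\ge0$, define
$$\Lambda_k(r)=\frac{\mu_k\max\{\|r\|,c\}^2}{\|\mathcal F^*r\|^2+d_k}.$$
All algorithms start from arbitrary points $u_{1-b},\dots,u_1\in\mathcal H_1$, and $z_k$ is given by (2.3).

**Algorithm 3.1** (Multi-inertial proximal method [11]). Take $c=0$ and compute
$$\begin{cases}w_k=\mathcal J_{\alpha_k}^{\mathcal G_1}(z_k-\lambda_k\mathcal F^*\mathcal R_kz_k),&\lambda_k=\Lambda_k(\mathcal R_kz_k),\\ u_{k+1}=w_k-\beta_k\mathcal F^*\mathcal R_kw_k,&\beta_k=\Lambda_k(\mathcal R_kw_k).\end{cases}$$
We write $\xi_k=(z_k-w_k-\lambda_k\mathcal F^*\mathcal R_kz_k)/\alpha_k\in\mathcal G_1w_k$.

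**Algorithm 3.2** (Forward–backward form). Take $c>0$ and compute
$$\begin{cases}w_k=\mathcal J_{\lambda_k}^{\mathcal G_1}(z_k-\lambda_k\mathcal Bz_k),&\lambda_k=\Lambda_k(\mathcal Rz_k),\\ u_{k+1}=\mathcal J_{\beta_k}^{\mathcal G_1}(w_k-\beta_k\mathcal Bw_k),&\beta_k=\Lambda_k(\mathcal Rw_k).\end{cases}$$
Here we write $\xi_k=(z_k-w_k)/\lambda_k-\mathcal Bz_k\in\mathcal G_1w_k$.

When $\Omega\ne\emptyset$, let
$$\rho_c=\max\{\rho,c\},\qquad\kappa_k=\rho_c^2\|\mathcal F\|^2/d_k.$$
We study Algorithm 3.1 under the following hypothesis.

(A) $\Omega\ne\emptyset$, $\bar g=0$, and either $\rho=0$ or $\mathcal R_k=\mathcal R$ for all $k$.

Every consistent problem satisfies (A). Under (A), each $u^*\in\Omega$ satisfies $0\in\mathcal G_1u^*$ and $\mathcal R_ku^*=\bar r$ for all $k$.

The requirement $\bar g=0$ comes from the explicit second step of Algorithm 3.1. Indeed, suppose that $\mathcal R_k=\mathcal R$ and that $u_k$ and $w_k$ converge in norm to the same point of $\Omega$. Then $\beta_k\mathcal Bw_k\to0$. If $\bar g\ne0$, this is impossible, because $\mathcal Bw_k\to\bar g$ and $\liminf\beta_k>0$.

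**Lemma 3.3.** *Let $u^*\in\Omega$. Consider an iteration of Algorithm 3.2, or of Algorithm 3.1 under* (A). *Let $(z,z^+,\lambda)$ be $(z_k,w_k,\lambda_k)$ or $(w_k,u_{k+1},\beta_k)$, and let $r$ be the residual evaluated at $z$. Put*
$$D=z-z^+,\qquad e=r-\bar r,\qquad m=\langle e,\mathcal FD\rangle-\|e\|^2,$$
$$V=\|z^+-u^*\|^2-\|z-u^*\|^2+\|D\|^2.$$

(i) $V\le2\lambda m\le\frac{\mu_k}2(1+\kappa_k)\|D\|^2$.

(ii) *If $\bar g=0$ or $\mathcal G_1=\mathcal N_{\mathcal C}$, then, with $\eta=\max\{0,\langle\bar g,u^*-z\rangle\}$,*
$$V\le\frac{\mu_k}2\Phi(\kappa_k)\big(\|D\|+\eta/\sqrt{d_k}\big)^2.$$

(iii) *In Algorithm 3.1, if $m>0$, then $V\le\frac{\mu_k}2\varphi(t)\|D\|^2$ for some $t\ge m/\|\mathcal FD\|$. Here $\varphi$ is formed with $\rho$ and $\delta=d_k/\|\mathcal F\|^2$.*

*Proof.* Write $g=\mathcal F^*r$ and $h=\mathcal FD$, and note that $V=-2\langle D,z^+-u^*\rangle$. We use Lemmas 2.3 and 2.4 with $\rho_c$ in place of $\rho$ and with $\delta=d_k/\|\mathcal F\|^2$.

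(i) In every case,
$$\langle D-\lambda(g-\bar g),z^+-u^*\rangle\ge0.\tag{3.1}$$
For a resolvent step, this follows from monotonicity of $\mathcal G_1$ and $-\bar g\in\mathcal G_1u^*$. For the explicit step, the left side is zero. By (3.1) and (2.1),
$$V\le-2\lambda\langle g-\bar g,z-u^*\rangle+2\lambda\langle e,h\rangle\le2\lambda m.$$
If $\|r\|<c$, then $m\le\|h\|^2/4$ and $\lambda\le\mu_kc^2/d_k$ give
$$2\lambda m\le\tfrac{\mu_k}2\kappa_k\|D\|^2.\tag{3.2}$$
If $\|r\|\ge c$, Lemma 2.4(i) and Cauchy–Schwarz give
$$4\|r\|^2m\le(\|g\|+\rho_c\|\mathcal F\|)^2\|D\|^2\le(1+\kappa_k)(\|g\|^2+d_k)\|D\|^2.$$
The definition of $\lambda$ now proves (i).

(ii) If $\|r\|<c$, use (3.2) and (2.2). Suppose that $\|r\|\ge c$, and put $\ell(v)=\langle\bar g,v-u^*\rangle$. Under either hypothesis,
$$\langle D-\lambda g,z^+-u^*\rangle\ge0\qquad\text{and}\qquad\ell(z^+)\ge0.$$
For $\bar g=0$, this is (3.1). For $\mathcal G_1=\mathcal N_{\mathcal C}$ and $\bar g\neq0$, it follows from $z^+=\mathcal P_{\mathcal C}(z-\lambda g)$ and $-\bar g\in\mathcal N_{\mathcal C}u^*$. Consequently,
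$$V\le2\lambda(N-\|e\|^2),\qquad N:=\langle e,h\rangle-\ell(z^+)=\langle g,D\rangle-\ell(z).$$
We may assume $N>\|e\|^2$. Then $0<N\le\langle e,h\rangle$, and the number $t$ in Lemma 2.4(ii) satisfies $t\|h\|\le\|g\|\|D\|+\eta$. Hence
$$\begin{aligned}4\|r\|^2(N-\|e\|^2)&\le\varphi(t)(t^2+\delta)\|h\|^2\\&\le\varphi(t)\big[(\|g\|\|D\|+\eta)^2+d_k\|D\|^2\big]\\&\le\varphi(t)(\|g\|^2+d_k)\big(\|D\|+\eta/\sqrt{d_k}\big)^2.\end{aligned}$$
Lemma 2.3 gives (ii).

(iii) Apply the last computation with $\eta=0$ and $N=\langle e,h\rangle\ge m$. □

**Lemma 3.4.** *Let $u^*\in\Omega$. Suppose that each sufficiently late iteration is one of Algorithm 3.2 or, under* (A), *one of Algorithm 3.1. If the latter kind occurs infinitely often and $\rho>0$, assume $\inf d_k>0$. Suppose that $\{z_k\}$ and $\{w_k\}$ are bounded, and put*
$$\Gamma_k=\max\{0,\|z_k-u^*\|^2-\|w_k-u^*\|^2\}+\|z_k-w_k\|^2.$$
*Then there is a constant $M$ such that, for large $k$,*

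(i) *$\|\xi_k\|^2+\|\mathcal R_kw_k\|^4\le M\Gamma_k$ for iterations of Algorithm 3.1 with $\rho=0$;*

(ii) *$\|\xi_k+\mathcal Bw_k\|^2+\|\mathcal Rw_k-\bar r\|^2\le M\Gamma_k$ for all other iterations.*

*If also $\Gamma_k\to0$ and $z_k-u_k\to0$, then all weak sequential cluster points of $\{u_k\}$ lie in $\Omega$.*

*Proof.* Use the notation of Lemma 3.3 with $z=z_k$. The residuals are bounded, since $\|e\|\le\|\mathcal F\|\|z_k-u^*\|$. The constant $M$ may change from line to line.

(i) Here $e=r$ and $\lambda\|g\|^2\le\mu_k\|r\|^2$. Thus $V\le2\lambda m$ yields, as in [11],
$$\|D-\lambda g\|^2+(2-\mu_k)\lambda\|r\|^2\le\|D\|^2-V\le\Gamma_k.$$
The claim follows from $\alpha\|\xi_k\|\le\|D-\lambda g\|$, $\lambda\ge\|r\|^2/M$ and $\|\mathcal R_kw_k\|\le\|r\|+\|\mathcal F\|\|D\|$.

(ii) We first bound $\lambda$ away from zero. In Algorithm 3.2,
$$\Lambda_k(r)\ge\frac{\mu_k}{\|\mathcal F\|^2+d_k/c^2}.\tag{3.3}$$
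In Algorithm 3.1 with $\rho>0$, (2.1) gives $\|e\|^2\le\langle g,z_k-u^*\rangle\le M\|r\|$. Hence $\rho\le\|r\|+\sqrt{M\|r\|}$. So $\|r\|$ has a positive lower bound, which can replace $c$ in (3.3).

Now $-\Gamma_k\le V\le2\lambda m\le\lambda(\|\mathcal FD\|^2-\|e\|^2)$ shows that $\|e\|^2\le M\Gamma_k$. In Algorithm 3.2, $\xi_k+\mathcal Bz_k=D/\lambda$. In Algorithm 3.1, $\mathcal Bz_k=\mathcal F^*e$ and $\xi_k=(D-\lambda\mathcal F^*e)/\alpha_k$, where $\lambda$ is bounded because $\inf d_k>0$. In both cases, (ii) follows from the Lipschitz continuity of $\mathcal R$ and $\mathcal B$.

Finally, let $\Gamma_k\to0$ and $z_k-u_k\to0$. Then $w_k-u_k\to0$. By (i), (ii) and Lemma 2.1(v), $\xi_k+\mathcal Bw_k\to0$. Apply Lemma 2.1(ii) to $\mathcal G_1+\mathcal B$. □

**Theorem 3.5.** *Let $\Omega\ne\emptyset$. The sequence $\{u_k\}$ converges weakly to a point of $\Omega$ in each of the following cases.*

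(i) *It is generated by Algorithm 3.1,* (A) *holds, and*
$$\limsup\mu_k\Phi(\kappa_k)+32\vartheta<2.$$

(ii) *It is generated by Algorithm 3.2, $\mathcal G_1=\mathcal N_{\mathcal C}$, the number $\gamma_0=\limsup\|\bar g\|/\sqrt{d_k}$ is finite, and*
$$\limsup\mu_k\Phi(\kappa_k)+32(1+\gamma_0)\vartheta<2.$$

(iii) *It is generated by Algorithm 3.2, and*
$$\limsup\mu_k(1+\kappa_k)+32\vartheta<2.$$

*Proof.* Put $\gamma_0=0$ in cases (i) and (iii). Choose $q\in(0,1)$ and $\gamma>\gamma_0$ so that $2q$ exceeds the upper limit in the displayed hypothesis and
$$\varepsilon:=1-q>16(1+\gamma)\vartheta.$$
Let $u^*\in\Omega$. In case (ii), $u_k,w_k\in\mathcal C$ for $k\ge2$. Hence the number $\eta$ in Lemma 3.3 is zero at $w_k$ and at most $\|\bar g\|\|z_k-u_k\|$ at $z_k$. In all three cases, that lemma gives, for large $k$,
$$\|w_k-u^*\|^2\le\|z_k-u^*\|^2-\|z_k-w_k\|^2+q\big(\|z_k-w_k\|+\gamma\|z_k-u_k\|\big)^2,$$
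$$\|u_{k+1}-u^*\|^2\le\|w_k-u^*\|^2-\varepsilon\|u_{k+1}-w_k\|^2.\tag{3.4}$$
Since $q(x+y)^2\le(1-\varepsilon/2)x^2+2y^2/\varepsilon$, adding these inequalities gives (2.4) with $\omega_k=0$.

By Lemma 2.5, $\lim\|u_k-u^*\|$ exists, $z_k-u_k\to0$, and $\{z_k\}$ and $\{w_k\}$ are bounded. By (3.4), $\Gamma_k\le|E_k|+\Delta_k\to0$. If $\rho>0$, the hypothesis, (2.2) and (C3) imply $\inf d_k>0$. Lemmas 3.4 and 2.6 finish the proof. □

**Remark 3.6.** If $\Psi\ne\emptyset$, then $\kappa_k=0$, and the condition in (i) is $\limsup\mu_k+32\vartheta<2$. It holds whenever $\theta_{s,k}\to0$ for each $s$. We thus recover [11, Theorem 3.2(ii)] without summability, nonnegativity, or $d_k\to0$.

Here we read the bound "$\limsup\mu_k<0$" printed in [11] as $\limsup\mu_k<2$. The lower bound on $\alpha_k$ is used implicitly there and cannot simply be omitted. For example, $\mathcal G_1=I$, $\mathcal G_2=0$ and zero inertia give $u_{k+1}=u_k/(1+\alpha_k)$, whose limit is nonzero if $u_1\neq0$ and $\sum\alpha_k<\infty$.

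Part (i) of that theorem also extends. Under (A), if $\mu_k\Phi(\kappa_k)\le2$ for all $k$, Lemma 3.3(ii) gives
$$\|u_{k+1}-u^*\|\le\|w_k-u^*\|\le\|z_k-u^*\|\le\|u_k-u^*\|+\|z_k-u_k\|.\tag{3.5}$$
By induction,
$$\|u_{k+1}-u^*\|\le\max_{1-b\le j\le1}\|u_j-u^*\|\cdot\prod_{j=1}^k\Big(1+2\sum_{s=1}^b|\theta_{s,j}|\Big).\tag{3.6}$$

We next show that the threshold is exact and settle its boundary.

**Theorem 3.7.** *Fix $\mu\in(0,2)$, $d>0$, $\kappa\ge0$, and coefficients with $\sum_k|\theta_{s,k}|<\infty$ for each $s$. Run Algorithm 3.1 with $\mu_k=\mu$, $d_k=d$ and $\alpha_k=\alpha$. The following are equivalent.*

(a) *For every problem satisfying* (A) *with $\rho^2\|\mathcal F\|^2/d=\kappa$, and for all starting points, $\{u_k\}$ converges weakly to a point of $\Omega$.*

(b) *Condition* (1.2) *holds.*

*Proof.* Condition (1.2) says that either $\mu\Phi(\kappa)<2$, or $\mu\Phi(\kappa)=2$ and $\kappa\ge2$.

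(b)⇒(a). The first alternative is covered by Theorem 3.5(i). Assume the second, and let $u^*\in\Omega$. By (3.6), $\{u_k\}$ is bounded, so $\sum\|z_k-u_k\|<\infty$. By (3.5), the sequences $\|u_k-u^*\|$, $\|w_k-u^*\|$ and $\|z_k-u^*\|$ converge to a common limit. In the notation of Lemma 3.3 at $z=z_k$, this gives
$$V_k-\|D_k\|^2\to0.\tag{3.7}$$

Suppose that $\|D_k\|\ge a>0$ along a subsequence. By Lemma 3.3(i), eventually $2\lambda_km_k\ge a^2/2$ along it. Since $\lambda_k$ and $D_k$ are bounded, $m_k/\|\mathcal FD_k\|\ge t_0$ for these indices and some $t_0>0$. Lemmas 3.3(iii) and 2.3 give
$$V_k\le\tfrac\mu2\varphi(t_0)\|D_k\|^2,\qquad\tfrac\mu2\varphi(t_0)<\tfrac\mu2\Phi(\kappa)=1.$$
This contradicts (3.7). Hence $D_k\to0$ and $\Gamma_k\to0$, so Lemmas 3.4 and 2.6 apply.

(a)⇒(b). Suppose that (1.2) fails. Then either $\mu\Phi(\kappa)>2$, or $\mu\Phi(\kappa)=2$ and $0<\kappa<2$. Put $\rho=\sqrt{\kappa d}$ and $\delta=d$. By Lemma 2.3 and the intermediate value theorem, there is $t>0$ with $\mu\varphi(t)=2$. Write $\chi=\chi(t)$ and $a=\chi-\rho>0$, so that $t^2=a\chi$.

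Take $\mathcal H_1=\mathbb R$, $\mathcal H_2=\mathbb R^2$, $\mathcal Fu=(u,0)$ and $\mathcal G_1=0$. With $n=(0,\rho)$, define
$$K=\{y\in\mathbb R^2:t|y_1|+ay_2\le0\},\qquad\mathcal G_2y=\alpha^{-1}n+\mathcal N_K(y+n).$$
Then $\mathcal G_2$ is maximal monotone and $\mathcal J_\alpha^{\mathcal G_2}=\mathcal P_K-n$. Thus $\mathcal R0=n$ and $\mathcal B0=0$. It follows that $0\in\Omega$, that (A) holds, and that the problem has the prescribed value of $\kappa$.

Let $\bar u=(t^2+a^2)/t$. The decomposition
$$(\pm\bar u,0)=(\pm a^2/t,-a)+(\pm t,a)$$
is orthogonal, with the first term in $K$ and the second in its polar cone. Therefore $\mathcal R(\pm\bar u)=(\pm t,\chi)$ and $\mathcal B(\pm\bar u)=\pm t$. The stepsize at both points is $\lambda=\mu(t^2+\chi^2)/(t^2+d)$, and
$$\frac{\lambda t}{\bar u}=\frac{\mu\,\chi(a+\chi)\,t^2}{(t^2+d)\,a(a+\chi)}=\frac{\mu\chi^2}{t^2+d}=2.$$
If all starting points equal $\bar u$, induction gives $z_k=\bar u$, $w_k=-\bar u$ and $u_{k+1}=\bar u$. Since $\mathcal B\bar u\neq0$, we have $\bar u\notin\Omega$, and (a) fails. □

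**Remark 3.8.** In this example $\mathcal G_1=\mathcal N_{\mathbb R}$, and Algorithm 3.2 with $0<c\le\rho$ produces the same sequence. Thus $\Phi$ cannot be lowered in Theorem 3.5(ii) either. By (2.2), when $\vartheta=0$, the range of $\mu$ in Theorem 3.5(iii) is optimal within the factor $25/16$.

For $\mu>1$ we have $4-2\mu<2/\mu$. So the method can fail even though its stepsize $\mu\rho^2/d$ at the solution is below the classical bound $2/\|\mathcal F\|^2$.

The conditions above involve the unknown quantities $\rho$ and $\|\mathcal F\|$, which we now eliminate. One ingredient is an accumulated denominator, an idea taken from AdaGrad-type stepsizes [17]. The other is a residual test that eventually distinguishes $\rho=0$ from $\rho>0$.

**Algorithm 3.9** (Self-tuning multi-inertial proximal method). Choose $c>0$ and $\tau_1>0$. At step $k$, proceed as follows.

- If $k=1$ or $\min_{1\le j<k}\zeta_j\le k^{-1/4}$, perform an iteration of Algorithm 3.1, with its stepsize (1.1). Set $r_k=\mathcal R_kw_k$ and $\tau_{k+1}=\tau_k$.
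- Otherwise, perform an iteration of Algorithm 3.2 with $\tau_k$ in place of $d_k$. Set $r_k=\mathcal Rw_k$ and $\tau_{k+1}=\tau_k+\Delta_k$.

In both cases, put
$$\zeta_k=\|w_k-z_k\|+(1+\|w_k\|)(\|\xi_k\|+\|r_k\|).$$

The test needs no additional evaluation of $\mathcal F$, $\mathcal F^*$ or a resolvent.

**Theorem 3.10.** *Assume* (C1)–(C3) *and $\limsup\mu_k+32\vartheta<2$. Let $\{u_k\}$ be generated by Algorithm 3.9.*

(i) *If $\Psi\neq\emptyset$, then all but finitely many iterations are those of Algorithm 3.1, and $\{u_k\}$ converges weakly to a point of $\Psi$.*

(ii) *If $\Psi=\emptyset$ and $\Omega\neq\emptyset$, then all but finitely many iterations are those of Algorithm 3.2. Their stepsizes are bounded away from zero, and $\{u_k\}$ converges weakly to a point of $\Omega$.*

(iii) *If $\Omega=\emptyset$, then $\{u_k\}$ is unbounded.*

*Proof.* In Steps 1–3, suppose that $\Omega\neq\emptyset$ and let $u^*\in\Omega$.

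*Step 1: if $\rho>0$, the test eventually fails.* By Lemma 2.1(v), $\|\mathcal Rw_k\|\le\|r_k\|\le\zeta_k$. Monotonicity of $\mathcal G_1$ and (2.1) give
$$\|\mathcal Rw_k-\bar r\|^2\le\langle\xi_k+\mathcal Bw_k,w_k-u^*\rangle\le M_0\zeta_k,$$
where $M_0=(1+\|\mathcal F\|)(1+\|u^*\|)$. Hence $\rho\le\zeta_k+\sqrt{M_0\zeta_k}$ for every $k$. If $\rho>0$, then $\inf\zeta_k>0$, and Algorithm 3.1 is used only finitely often.

*Step 2: convergence.* Put $L=\max\{\rho,c\}^2\|\mathcal F\|^2$. By Step 1, a sufficiently late iteration of Algorithm 3.1 can occur only if $\rho=0$. In that case (A) holds and $\kappa_k=0$ for this iteration. So Lemma 3.3(i) gives, for both kinds of iteration and all large $k$,
$$E_k\ge\Big(1-\frac{\mu_k}2\Big)\Delta_k-L\frac{\tau_{k+1}-\tau_k}{\tau_k}.\tag{3.8}$$
Choose $\varepsilon$ with $16\vartheta<\varepsilon<1-\frac12\limsup\mu_k$.

Suppose that $\tau_k\to\infty$. Since $\tau_{k+1}-\tau_k\le\Delta_k$, (3.8) gives $E_k\ge\varepsilon\Delta_k/2$ for large $k$. Lemma 2.5 then yields $\sum\Delta_k<\infty$, which contradicts $\tau_k\to\infty$.

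Hence the nondecreasing sequence $\{\tau_k\}$ is bounded, and the last term in (3.8) is summable. Lemma 2.5 applies with $\gamma=0$ and $\omega_k=L(\tau_{k+1}-\tau_k)/\tau_k$. By Lemma 3.3(i) at $z=w_k$, for large $k$,
$$\|u_{k+1}-u^*\|^2-\|w_k-u^*\|^2\le(L/\tau_1)\Delta_k.$$
Therefore $\Gamma_k\le|E_k|+(1+L/\tau_1)\Delta_k$, and $\sum\Gamma_k<\infty$. Since $\{d_k\}$ and $\{\tau_k\}$ are bounded, Lemmas 3.4 and 2.6 show that $\{u_k\}$ converges weakly to a point of $\Omega$. Together with Lemma 2.2, Step 1 and (3.3), this proves (ii).

*Step 3: if $\rho=0$, the test eventually succeeds.* The sequences $\{w_k\}$ and $\{\Gamma_k\}$ are bounded. Hence Lemma 3.4 gives $\zeta_k^4\le M\Gamma_k$ for large $k$, for either kind of iteration. Thus $\sum\zeta_k^4<\infty$, and for $k\ge2$,
$$k\min_{j<k}\zeta_j^4\le3\sum_{k/2\le j<k}\zeta_j^4\to0.$$
So the test succeeds for all large $k$. Since $\Omega=\Psi$, this proves (i).

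*Step 4: boundedness implies $\Omega\neq\emptyset$.* Suppose that $\{u_k\}$ is bounded. Then $\{z_k\}$ is bounded.

If $\inf\zeta_k=0$, choose indices $k_i$, not necessarily distinct, with $\zeta_{k_i}\to0$. Then $\{w_{k_i}\}$ is bounded and $\xi_{k_i}+\mathcal Bw_{k_i}\to0$. Lemma 2.1(ii) gives $\Omega\ne\emptyset$.

If $\inf\zeta_k>0$, all late iterations are those of Algorithm 3.2. Their stepsizes $\lambda_k$ are bounded, because $\tau_k\ge\tau_1$. Fix a pair $(v,\xi)$ with $\xi\in\mathcal G_1v$. Since $v=\mathcal J_{\lambda_k}^{\mathcal G_1}(v+\lambda_k\xi)$,
$$\|w_k-v\|\le\|z_k-v-\lambda_k(\mathcal Bz_k+\xi)\|,$$
so $\{w_k\}$ is bounded.

Let $U$ be a closed ball centred at $0$ with radius greater than $\sup_k\max\{\|u_k\|,\|w_k\|\}$. By Lemma 2.1(iii) and (iv), $\mathcal G_1'=\mathcal G_1+\mathcal N_U$ is maximal monotone and $\mathcal G_1'+\mathcal B$ has a zero. The late iterations are also iterations of Algorithm 3.2 for $\mathcal G_1'$, with the same update of $\tau_k$. The argument of Step 2 therefore shows that $\{u_k\}$ converges weakly to a zero of $\mathcal G_1'+\mathcal B$. This limit lies in the interior of $U$, so it belongs to $\Omega$. This proves (iii). □

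## 4. Applications

### 4.1. Split feasibility problem

Let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be nonempty closed convex sets, and take $\mathcal G_1=\mathcal N_{\mathcal C}$ and $\mathcal G_2=\mathcal N_{\mathcal Q}$. All resolvents are then projections, and $\mathcal R_k=\mathcal R=(I-\mathcal P_{\mathcal Q})\mathcal F$. Since $\mathcal B$ is the gradient of $\frac12\operatorname{dist}^2(\mathcal F\,\cdot,\mathcal Q)$,
$$\Omega=\operatorname*{argmin}_{u\in\mathcal C}\operatorname{dist}(\mathcal Fu,\mathcal Q).$$
When this set is nonempty, $\rho$ is the minimum value. Condition (A) means that some unconstrained minimizer belongs to $\mathcal C$. Theorem 3.10 takes the following form.

**Theorem 4.1.** *Under the parameter conditions of Theorem 3.10, the sequence generated by Algorithm 3.9 converges weakly if and only if $\operatorname{dist}(\mathcal F\,\cdot,\mathcal Q)$ attains its infimum on $\mathcal C$. In that case the limit is a minimizer.*

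### 4.2. Image restoration

In the deblurring model of [11], $\mathcal C$ is a box of pixel values, $\mathcal F$ is the blurring matrix, and $\mathcal Q$ consists of the observed image. Noise can make this problem inconsistent. Since the box is compact, Theorem 4.1 gives convergence to a box-constrained least-squares reconstruction for every observed image.

### 4.3. Data classification

Training the extreme learning machine in [11] amounts to minimizing $\|\mathcal Fu-y\|$ over a Euclidean space, with more equations than unknowns. Here $\mathcal C=\mathcal H_1$ and $\mathcal Q=\{y\}$. Typically $\Psi=\emptyset$, but (A) always holds.

Take $\mu_k=\mu$, $d_k\to d>0$ and $\theta_{s,k}\to0$, and put $\kappa=\rho^2\|\mathcal F\|^2/d$. By Theorem 3.5(i), the unchanged method converges to a least-squares solution if $\mu\Phi(\kappa)<2$. For the values $\mu=0.01$ and $d_k=0.01k/(k+1)$ listed in [11], this condition is $\rho\|\mathcal F\|<\sqrt2$.

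Conversely, if $d_k=d$ and $\mu\kappa>2$, then every such least-squares problem has starting points from which the method fails. To see this, let $u^*\in\Omega$, and let $v$ be a unit eigenvector of $\mathcal F^*\mathcal F$ for the eigenvalue $\|\mathcal F\|^2$. A gradient step sends $u^*+tv$ to $u^*+(1-f(t))tv$, where
$$f(t)=\mu\,\frac{\rho^2\|\mathcal F\|^2+t^2\|\mathcal F\|^4}{d+t^2\|\mathcal F\|^4}.$$
The function $f$ is even, $f(0)>2$, and $f(t)\to\mu<2$ as $t\to\infty$. Hence $f(t)=2$ for some $t>0$. If all starting points equal $u^*+tv\notin\Omega$, then $\{u_k\}$ is constant. Algorithm 3.9 converges without any restriction on $\rho\|\mathcal F\|$.

## 5. Conclusion

We have extended the multi-inertial proximal method of [11] to inconsistent split variational inclusion problems. Under (A), with constant parameters and summable inertia, its exact tolerance is given by (1.2). With small inertia, the self-tuning version converges weakly precisely when a least-squares solution exists, and on consistent problems it eventually reduces to the original method.

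The constant $32$ in the inertia conditions has not been optimized. For Algorithm 3.2 with a general operator $\mathcal G_1$, the threshold is determined only within the factor $25/16$, and its exact value remains open.

## References

[1] A. Alotaibi, P. L. Combettes, N. Shahzad, *Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set*, SIAM J. Optim., **24** (2014), 2076–2095.

[2] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[3] H. Attouch, A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184** (2020), 243–287.

[4] H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, Cham, (2017).

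[5] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., **18** (2002), 441–453.

[6] C. Byrne, Y. Censor, A. Gibali, S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal., **13** (2012), 759–775.

[7] A. Cegielski, S. Reich, R. Zalas, *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, Optimization, **69** (2020), 605–636.

[8] Q. L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho, T. M. Rassias, *MiKM: multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications*, J. Global Optim., **73** (2019), 801–824.

[9] E. Hazan, S. Kakade, *Revisiting the Polyak step size*, arXiv:1905.00313, (2019).

[10] O. S. Iyiola, Y. Shehu, *Convergence results of two-step inertial proximal point algorithm*, Appl. Numer. Math., **182** (2022), 57–75.

[11] S. Kesornprom, P. Inkrong, P. Paimsang, N. Pholasa, P. Cholamjiak, *On solving split variational inclusion problems with multi-inertial extrapolation and applications*, J. Math. Computer Sci., **41** (2026), 347–364.

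[12] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl., **28** (2012), 085004.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[14] F. Orabona, R. D'Orazio, *New perspectives on the Polyak stepsize: surrogate functions and negative results*, arXiv:2505.20219, (2025).

[15] A. Orvieto, L. Xiao, *An adaptive stochastic gradient method with non-negative Gauss–Newton stepsizes*, arXiv:2407.04358, (2024).

[16] B. T. Polyak, *Minimization of unsmooth functionals*, USSR Comput. Math. Math. Phys., **9** (1969), 14–29.

[17] R. Ward, X. Wu, L. Bottou, *AdaGrad stepsizes: sharp convergence over nonconvex landscapes*, J. Mach. Learn. Res., **21** (2020), 1–30.

[18] L. Zhang, H. Chen, H. Wang, H. Zhang, *Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems*, arXiv:2603.29348, (2026).
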